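\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Order}{\mathcal{O}}
\newcommand{\Iup}{I_{\text{up}}}
\newcommand{\Idown}{I_{\text{down}}}
\newcommand{\Cls}{\mathcal{G}}
\newcommand{\clip}{\operatorname{clip}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Planning Ahead and the Optimal Number of\\ SMO Iterations on Large Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many iterations sequential minimal optimization (SMO) needs to train a support vector machine on $\ell$ i.i.d.\ examples, for a continuous kernel on a compact input space. For a fixed regularization parameter $C$ and tolerance $\varepsilon$, an algorithm that plans a slowly growing number of steps ahead stops after $(R_k/2+o(1))\,\ell$ iterations in expectation, where $R_k$ is the smallest hinge risk in the model. The leading constant depends on neither $C$ nor $\varepsilon$, and no algorithm that changes two variables at a time achieves a constant below $(1-2\varepsilon)R_k/2$. If $R_k$ equals twice the Bayes risk, the same count is attainable with ordinary truncated Newton steps. Otherwise, for small $\varepsilon$, such steps need $\Omega(C\ell)$ iterations under every working set selection. Finally, for Sobolev kernels and inputs with a density on a cube, in the regime $C\to0$, $C\ell\to\infty$, we show that the iteration count of the classical maximal violating pair algorithm, divided by $\ell$, converges in probability to the Bayes risk.
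\end{abstract}

\section{Introduction}

Let $(x_1,y_1),\dots,(x_\ell,y_\ell)\in X\times\{\pm1\}$ be training data, $k$ a positive semi-definite kernel with Gram matrix $K$, and $C>0$. A support vector machine (SVM) is obtained from the quadratic program
\begin{align}
\text{maximize}\quad & f(\alpha)=y^T\alpha-\tfrac12\alpha^TK\alpha \label{eq:QP}\\
\text{s.t.}\quad & \textstyle\sum_i\alpha_i=0 \quad\text{and}\quad 0\le y_i\alpha_i\le C \text{ for all } i, \notag
\end{align}
whose optimal value we call $f^*$. The SMO algorithm~\cite{platt} changes two variables per iteration, by the step that is best for the moment. Glasmachers~\cite{pasmo} observed that it can pay to choose the step with the next iteration in mind. His planning-ahead algorithm (PA-SMO) converges, and it saved iterations on most of his benchmarks. The savings ranged from about one percent or less on several noisy datasets to more than a third on a chess-board problem. This leaves open how far SMO is from the best possible sequence of two-variable steps, and when a departure from the greedy step is needed to close the gap.

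We answer both questions to leading order for i.i.d.\ data and a continuous kernel on a compact space. Let $T$ be the number of iterations until the usual stopping condition holds with tolerance $\varepsilon$. Let $R^*$ be the Bayes risk and $R_k\ge2R^*$ the infimal hinge risk of the model.
\begin{enumerate}
\item For fixed $C$ and $\varepsilon$, planning ahead achieves $T/\ell\to R_k/2$. Every two-variable algorithm needs $T/\ell\ge(1-2\varepsilon)R_k/2-o(1)$ with probability tending to one (Theorem~\ref{thm:planning}).
\item If $R_k=2R^*$, greedy steps on suitable working sets achieve the same limit. If $R_k>2R^*$ and $\varepsilon$ is small, they need $\Omega(C\ell)$ iterations however the working sets are chosen (Theorem~\ref{thm:dichotomy}).
\item The unmodified maximal violating pair algorithm satisfies $T/\ell\to R^*$ if $C\to0$ and $C\ell\to\infty$, for Sobolev kernels and inputs with a density on a cube. The same holds for every universal kernel and every distribution if $C\ell$ grows slowly enough (Theorem~\ref{thm:greedy}).
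\end{enumerate}
The statements are asymptotic and come without rates. If $R_k=0$, the upper bounds say that $T=o(\ell)$.

\section{State of the Art}

We first fix notation. Let $H$ be the reproducing kernel Hilbert space of $k$, let $\phi(x)=k(x,\cdot)$, and assume $k(x,x)\le1$. For feasible $\alpha$ put $w=\sum_i\alpha_i\phi(x_i)$. Then
\[
f(\alpha)=\|\alpha\|_1-\tfrac12\|w\|^2\le C\ell,\qquad G_i:=\frac{\partial f}{\partial\alpha_i}=y_i-w(x_i).
\]
The sets $\Iup$ and $\Idown$ contain the indices of the variables that are below their upper bound and above their lower bound, respectively. A variable in both sets is \emph{free}. For a working set $B=(i,j)$ write
\[
v_B=e_i-e_j,\quad \xi_B=\phi(x_i)-\phi(x_j),\quad l_B=G_i-G_j,\quad Q_B=\|\xi_B\|^2\le4.
\]
The move from $\alpha$ to $\alpha+\mu v_B$ has the \emph{gain} $\mu l_B-\mu^2Q_B/2$. The \emph{SMO step} on $B\in\Iup\times\Idown$ maximizes this gain subject to feasibility. It is the Newton step $\mu^*=l_B/Q_B$, truncated to the box, and we call it \emph{clipped} if it ends at a bound. If $l_B>0$ then $\mu Q_B\le l_B$, so that
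\begin{equation}\label{eq:gain}
\text{gain}\ge\max\{\mu l_B,\ \mu^2Q_B\}/2,\qquad\text{and}\quad\text{gain}\ge l_B^2/8\ \text{ if the step is not clipped.}
\end{equation}
A \emph{maximal violating pair}~\cite{keerthi} attains the gap $\psi(\alpha)=\max\{l_B\mid B\in\Iup\times\Idown\}$. All algorithms start at $\alpha=0$ and, unless stated otherwise, must end at a feasible point with $\psi(\alpha)\le\varepsilon$, where $\varepsilon\in(0,1]$. A \emph{two-variable algorithm} is any such procedure that changes at most two variables per iteration. It may use unlimited computation to decide what to do.

Second order selection rules rank pairs by the untruncated gain $l_B^2/(2Q_B)$, as in LIBSVM~\cite{fan}, or by the exact gain~\cite{maxgain}. PA-SMO also changes the step. After an unclipped SMO step on $B'$ we have $l_{B'}=0$, and the planning-ahead step size of~\cite{pasmo} on the next working set $B$ reduces to
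\begin{equation}\label{eq:pa}
\mu=\frac{\mu^*}{1-\langle\xi_B,\xi_{B'}\rangle^2/(Q_BQ_{B'})}.
\end{equation}
PA-SMO uses this step if the plan stays inside the box, and an SMO step in all other cases. Conjugate directions are a related device~\cite{conjugate}.

Existing guarantees are mostly of two kinds. The first fixes the dataset and lets the accuracy tend to zero; see~\cite{chen,list} for SMO and~\cite{gladin} for recent bounds without the equality constraint. The second bounds the number of iterations needed to come within $\varepsilon'C\ell$ of $f^*$. Rate certifying pairs~\cite{hush} and random coordinate ascent on the problem without bias~\cite{sdca} need $\Order(\ell+C\ell/\varepsilon')$ iterations, up to logarithmic terms. In the other direction, Steinwart~\cite{steinwart} showed that for universal kernels and suitable regularization the fraction of support vectors is asymptotically at least $2R^*$. This is a well-known obstacle to fast training~\cite{bottou}, and it is the origin of our lower bound. We know of no earlier upper bound on the number of iterations that matches it in the leading constant.

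\section{Behavior of the Problem for Large Samples}

From now on $X$ is a compact metric space, $k$ is continuous, and the examples are drawn independently from a distribution $P$. We identify inputs with the same feature vector, so that $\|\phi(x)-\phi(x')\|$ is a metric on $X$. Diameters and Lipschitz constants refer to this metric. Define
\[
R_k=\inf_{u\in H,\,b\in\R}\E\big(1-y(u(x)+b)\big)_+\le1,\qquad R^*=\E\min\{P(1|x),P(-1|x)\}.
\]
Every measurable $\chi:X\to[-1,1]$ satisfies $\E(1-y\chi(x))\ge2R^*$, with equality for the Bayes classifier. The kernel is \emph{universal} if $H$ is dense in the continuous functions. In that case $R_k=2R^*$.

\begin{lemma}\label{lem:dual}
$R_k$ is the maximum of $\E p$ over all measurable $p:X\times\{\pm1\}\to[0,1]$ with $\E[p\,y]=0$ and $\E[p\,y\,\phi(x)]=0$. We have $R_k\ge2R^*$. If equality holds, there is a maximizer for which the two measures $A\mapsto\E[p\,1\{x\in A,\,y=\pm1\}]$ coincide.
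\end{lemma}
\begin{proof}
The functions $0\le p\le1$ form a weakly compact convex subset of $L^2(P)$. The expression $\E[p\,(1-y(u(x)+b))]$ is affine and continuous in $p$ and in $(u,b)$. Its maximum over $p$ is the hinge risk. Its infimum over $(u,b)$ is $\E p$ if $p$ satisfies the two constraints and $-\infty$ otherwise. The first claim therefore follows from the minimax theorem~\cite{sion}. For the others take $p(x,y)=\min\{P(1|x),P(-1|x)\}/P(y|x)$, with $0/0=0$. Its two measures coincide, so it is feasible, and $\E p=2R^*$.
\end{proof}

For the sample, write $h_\ell(u,b)=\sum_i(1-y_i(u(x_i)+b))_+$. Every feasible $\alpha$ satisfies $\|\alpha\|_1-\langle u,w\rangle=\sum_i|\alpha_i|(1-y_i(u(x_i)+b))$. Hence
\begin{equation}\label{eq:weak}
\|\alpha\|_1\le C\,h_\ell(u,b)+\langle u,w\rangle\qquad\text{and}\qquad f^*\le C\,h_\ell(u,b)+\tfrac12\|u\|^2.
\end{equation}
Choose a fixed $(u,b)$ of nearly optimal risk and apply the law of large numbers. This gives
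\begin{equation}\label{eq:fstar}
\E\Big(\frac{f^*}{C\ell}-R_k\Big)_+\to0\qquad\text{whenever }\ell\to\infty\text{ and }C\ell\to\infty.
\end{equation}

\begin{lemma}\label{lem:lower}
If $\psi(\alpha)\le\varepsilon$ then $\|\alpha\|_1\ge(1-2\varepsilon)f^*$. Every two-variable algorithm therefore needs $T\ge(1-2\varepsilon)f^*/(2C)$ iterations.
\end{lemma}
\begin{proof}
Let $\alpha^*$ be optimal, with weight vector $w^*$. Shrinking $\alpha^*$ does not increase $f$, so $\|w^*\|^2\le\|\alpha^*\|_1$ and thus $\|\alpha^*\|_1\le2f^*$. The difference $\alpha^*-\alpha$ is a non-negative combination of directions $v_B$ with $B\in\Iup\times\Idown$, of total weight $\|\alpha^*-\alpha\|_1/2$. By concavity,
\[
f^*-\|\alpha\|_1\le f^*-f(\alpha)\le\tfrac\varepsilon2\|\alpha^*-\alpha\|_1\le\varepsilon f^*+\tfrac\varepsilon2\|\alpha\|_1.
\]
The first claim follows from $(1-\varepsilon)/(1+\varepsilon/2)\ge1-2\varepsilon$. After $T$ iterations at most $2T$ variables are non-zero, so $\|\alpha\|_1\le2CT$.
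\end{proof}

To meet this bound, almost every iteration must take two variables from zero all the way to the opposite bound, and almost none of these moves may be revised later.

\section{Planning Ahead}\label{sec:planning}

Consider a \emph{block} of $n$ examples whose variables are still zero. A \emph{plan} is a set $M$ of disjoint pairs $(i,j)$ from the block with $y_i=1$ and $y_j=-1$. To execute it is to take a step of size $C$ on each of its pairs. These steps are feasible, but some of them may decrease $f$. With $V_M=\sum_{B\in M}\xi_B$ and a parameter $\beta\in\{0,\frac32\}$ we give the plan the score
\begin{equation}\label{eq:score}
S(M)=2C|M|-C\langle w,V_M\rangle-\frac{C^2}2\|V_M\|^2-\beta C^2\sum_{B\in M}Q_B.
\end{equation}
The first three terms are the total gain of the plan. The last is an optional penalty, whose purpose will become clear in Lemma~\ref{lem:newton}. The score involves only $n$ gradient components and an $n\times n$ minor of $K$.

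The next lemma shows that a fresh block offers its full share of the optimal value, whatever the current $w$. This uniformity is essential, because $\|w\|$ is not bounded as $\ell$ grows.

\begin{lemma}\label{lem:block}
Let $\beta=0$, or let $\beta=\frac32$ and $R_k=2R^*$. There are numbers $\delta_n\ge0$ with $\delta_n\to0$, depending only on $P$, $k$ and $C$, such that for every fixed $w\in H$ and a block of $n$ i.i.d.\ examples
\[
\E\max_MS(M)\ge C\,(R_k-\delta_n)\,n.
\]
\end{lemma}
\begin{proof}
The empty plan settles the case $R_k=0$. Otherwise we construct a random plan by stratified sampling, such that $V_M$ has mean exactly zero and small variance.

Take a maximizer $p$ from Lemma~\ref{lem:dual} and define probability measures on $X$ by $\nu_\pm(A)=(2/R_k)\,\E[p\,1\{x\in A,\,y=\pm1\}]$. The feature map has the same mean under both. For $\beta=\frac32$ we choose $p$ such that $\nu_+=\nu_-$. Fix $\tau\in(0,1)$ and partition $X$ into Borel sets $Z_1,\dots,Z_m$ of diameter at most $\tau$. Put
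\[
\pi_{ab}=\nu_+(Z_a)\,\nu_-(Z_b)\ \text{ if }\beta=0,\qquad \pi_{ab}=\nu_+(Z_a)\,1\{a=b\}\ \text{ if }\beta=\tfrac32.
\]
In both cases $\pi$ has the marginals $\nu_+(Z_a)$ and $\nu_-(Z_b)$. Let $\bar n=(1-\tau)nR_k/2$. Round each $\bar n\pi_{ab}$ at random to an adjacent integer $N_{ab}$ with $\E N_{ab}=\bar n\pi_{ab}$, independently of everything else.

Mark example $i$ with probability $p(x_i,y_i)$, independently. The \emph{type} of a marked example is $(y_i,a)$, where $x_i\in Z_a$, and all unmarked examples have one further type. Let $\mathcal E$ be the event that each type $(\pm,a)$ with $\nu_\pm(Z_a)>0$ occurs at least $\bar n\nu_\pm(Z_a)+m$ times. This type has probability $R_k\nu_\pm(Z_a)/2$, so $\Pr(\mathcal E)\to1$ as $n\to\infty$. On $\mathcal E$ there are enough examples to form $N_{ab}$ disjoint pairs of types $(+,a)$ and $(-,b)$, for all $a,b$ simultaneously. We do so in order of the indices and call the result $M$. Outside $\mathcal E$ we take $M=\emptyset$.

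Given the types and the $N_{ab}$, the marked inputs are independent with laws $\nu_\pm(\cdot\,|Z_a)$. Let $z_a^\pm$ be the corresponding means of $\phi$. On $\mathcal E$, the vector $V_M$ thus has conditional mean $\bar V=\sum_{a,b}N_{ab}(z_a^+-z_b^-)$ and conditional variance at most $2|M|\tau^2$. The $N_{ab}$ are independent of $\mathcal E$, so $\E[|M|\mid\mathcal E]=\bar n$ and
\[
\E[\bar V\mid\mathcal E]=\bar n\Big(\int\phi\,d\nu_+-\int\phi\,d\nu_-\Big)=0,\qquad \E[\|\bar V\|^2\mid\mathcal E]\le4\sum_{a,b}\operatorname{Var}N_{ab}\le m^2.
\]
The term of~\eqref{eq:score} that contains $w$ therefore has expectation zero. For $\beta=\frac32$ all pairs have $Q_B\le\tau^2$. In both cases
\[
\E S(M)\ge\Pr(\mathcal E)\Big(2C\bar n-\tfrac52C^2\tau^2\bar n-\tfrac12C^2m^2\Big).
\]
The right-hand side does not involve $w$. Divided by $Cn$, it tends to $(1-\tau)(1-\frac54C\tau^2)R_k$, and $\tau$ was arbitrary.
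\end{proof}

\section{Algorithms}

Algorithm~\ref{algo:plan} passes once over the data and executes the best plan for each block. It then finishes with SMO steps. The benefit of a single dual pass has been observed for LASVM~\cite{lasvm}, and solving a subproblem on each fresh block is also the idea of minibatch proximal methods~\cite{prox}. The preference for free variables in the second phase goes back to~\cite{platt,keerthi}.

\begin{algorithm}[ht]
\KwIn{horizon $n$, penalty $\beta\in\{0,\frac32\}$, tolerance $\varepsilon$}
$\alpha\leftarrow0$\;
\For{each of the $\lfloor\ell/n\rfloor$ consecutive blocks of $n$ examples}{
  find a plan $M$ of maximal score~\eqref{eq:score}\;
  \While{$M\ne\emptyset$}{
    remove from $M$ a pair $B$ with maximal $l_B-CQ_B$\;
    $\alpha\leftarrow\alpha+Cv_B$ and update $G$\;
  }
}
\While{$\psi(\alpha)>\varepsilon$}{
  \eIf{some pair $B$ of free variables has $l_B>\varepsilon/3$}
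  {(A) perform the SMO step on such a pair\;}
  {(B) perform the SMO step on a maximal violating pair\;}
}
\caption{SMO with planning horizon $n$. Ties are broken by index.}
\label{algo:plan}
\end{algorithm}

Every step counts as one iteration. It needs two rows of $K$ and $\Order(\ell)$ operations. A block has at most $n^n$ plans, so for $n^{n+2}\le\ell$ even exhaustive search costs only $\Order(\ell)$ operations per block. Such a horizon may still tend to infinity, and planning then costs $o(\ell^2)$ operations in total.

\begin{lemma}\label{lem:newton}
For $\beta=\frac32$ every iteration of Algorithm~\ref{algo:plan} is an SMO step.
\end{lemma}
\begin{proof}
Let $l_B'$ be the value of $l_B$ after the whole plan $M$ has been executed. Dropping $B$ from $M$ changes the score by $-Cl_B'-\frac12C^2Q_B+\frac32C^2Q_B$. Since $M$ is optimal, $l_B'\ge CQ_B$ for all $B\in M$. Let $M'\ne\emptyset$ be the part of $M$ that remains at some moment. At that moment $l_B=l_B'+C\langle V_{M'},\xi_B\rangle$. As $\sum_{B\in M'}\langle V_{M'},\xi_B\rangle=\|V_{M'}\|^2\ge0$, some $B\in M'$ has $l_B\ge CQ_B$, and hence so does the selected pair. If $Q_B>0$, its Newton step is at least $C$. If $Q_B=0$, then $l_B=2$. In both cases the SMO step has size $C$.
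\end{proof}

The second phase has to turn a small error in the objective into a small gap. The obstacle is that a step with large $l_B$ gains little if one of its variables is close to a bound. Rule (A) prevents such variables from accumulating.

\begin{lemma}\label{lem:finish}
Let $c=\min\{\varepsilon^2/288,\,C\varepsilon/4\}$. Started at a point $\hat\alpha$ without free variables, the second phase stops within $6(f^*-f(\hat\alpha))/c+1$ iterations.
\end{lemma}
\begin{proof}
Call a step \emph{productive} if it gains at least $c$. By~\eqref{eq:gain} every unclipped step is productive. An unproductive step of type (A) is thus clipped, and it lowers the number of free variables.

Consider an unproductive step of type (B) on $(i,j)$. It is clipped, and~\eqref{eq:gain} shows that $\mu<C/2$ and that $w$ moves by less than $\varepsilon/12$. Each difference of two gradient components therefore changes by less than $\varepsilon/6$. The two variables were not both free, since (A) did not apply. They were not both at bounds, since then $\mu=C$. By symmetry assume that $\alpha_j$ was free and $\alpha_i$ was at its lower bound. After the step $\alpha_j$ is at its lower bound and $\alpha_i$ is free, at distance more than $C/2$ from its upper bound. The number of free variables is unchanged. We claim that the next step, if there is one, is productive or of type (A).

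If another variable $\alpha_a$ is free, then $G_i-G_a>2\varepsilon/3$ held before the step, and $G_i-G_a>\varepsilon/2$ holds after it. Thus (A) applies. Otherwise $\alpha_i$ is the only free variable, and the next pair $(i',j')$ is maximally violating. The set $\Iup$ has not grown, and $G_i$ was maximal on it, so now $G_{i'}-G_i<\varepsilon/6$. This excludes $j'=i$. Hence $\alpha_{j'}$ is at its upper bound, while $\alpha_{i'}$ is at its lower bound or $i'=i$. The step is therefore unclipped or has $\mu>C/2$, and it is productive.

There are at most $J=(f^*-f(\hat\alpha))/c$ productive steps. Only these can raise the number of free variables, each by at most two. So there are at most $2J$ unproductive steps of type (A), and by the claim at most $3J+1$ of type (B).
\end{proof}

\section{Iteration Count of the Method}

\begin{theorem}\label{thm:planning}
Fix $P$, $k$, $C$ and $\varepsilon$, and let $n\to\infty$ with $n=o(\ell)$. The number of iterations of Algorithm~\ref{algo:plan} with $\beta=0$ satisfies
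\[
\E\,\Big|\frac T\ell-\frac{R_k}2\Big|\to0,
\]
and the expected number of variables that are changed more than once is $o(\ell)$. Moreover $f^*/(C\ell)\to R_k$ in probability. Consequently, for every $\eta>0$, with probability tending to one all two-variable algorithms need at least $\big((1-2\varepsilon)R_k/2-\eta\big)\ell$ iterations.
\end{theorem}
\begin{proof}
Let $T_1$ and $T_2$ count the iterations of the two phases, and let $\hat\alpha$ and $\hat w$ be the state between them. The vector $w$ at the start of a block is independent of that block, and the gain of a plan is at least its score. Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:phase1}
\E f(\hat\alpha)\ge C\ell\,(R_k-\delta_n-n/\ell).
\end{equation}
Together with~\eqref{eq:fstar} this shows that $\E[f^*-f(\hat\alpha)]=o(\ell)$ and that $f^*/(C\ell)\to R_k$ in mean. Lemma~\ref{lem:finish} yields $\E T_2=o(\ell)$. The first phase changes no variable twice, which proves the claim about repeated changes.

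We have $2CT_1=\|\hat\alpha\|_1\ge f(\hat\alpha)$, so $\liminf\E T_1/\ell\ge R_k/2$. Optimal scores are non-negative, so $f(\hat\alpha)\ge0$ and $\|\hat w\|^2\le2C\ell$. By~\eqref{eq:weak},
\[
2CT_1\le C\,h_\ell(u,b)+\|u\|\sqrt{2C\ell}
\]
for every fixed $(u,b)$. The law of large numbers gives $\E(T_1/\ell-R_k/2)_+\to0$, and the two bounds together give convergence in mean. The last claim is Lemma~\ref{lem:lower}.
\end{proof}

The first phase does not depend on $\varepsilon$. Hence the limit persists if $\varepsilon$ tends to zero slowly enough, and then the upper and lower constants agree exactly. For a fixed horizon the same proof gives $\limsup\E T/\ell\le R_k/2+6C\delta_n/c$. A constant amount of planning thus suffices to come within any prescribed distance of $R_k/2$.

We now ask when steps other than the truncated Newton step are needed. For $\omega\in[1,2)$ call a step \emph{$\omega$-relaxed} if $\mu^2Q_B\le\omega\mu l_B$. For $Q_B>0$ this means that $\mu$ lies between $0$ and $\omega\mu^*$. SMO steps are $1$-relaxed, and the enlargement by ten percent tested in~\cite{pasmo} is $1.1$-relaxed.

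\begin{theorem}\label{thm:dichotomy}
\begin{enumerate}
\item[(a)] If $R_k=2R^*$, Theorem~\ref{thm:planning} also holds for $\beta=\frac32$. Thus $T/\ell\to R^*$ is attained with SMO steps alone, for every fixed $C$ and $\varepsilon$.
\item[(b)] If $R_k>2R^*$, there are $c_0,\varepsilon_0>0$, depending only on $P$ and $k$, with the following property. For fixed $C>0$, $\varepsilon\le\varepsilon_0$ and $\omega\in[1,2)$, with probability tending to one, every two-variable algorithm that takes only $\omega$-relaxed steps needs
\[
T\ge c_0\,(2-\omega)\,C\ell.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), Lemma~\ref{lem:block} again gives~\eqref{eq:phase1}, the rest of the previous proof is unchanged, and Lemma~\ref{lem:newton} applies.

For (b), put $D=R_k-2R^*$ and $\varepsilon_0=D/8$. Lipschitz functions are dense in $L^1(P_X)$, where $P_X$ is the input distribution. So there is a function $\chi:X\to[-1,1]$, with some Lipschitz constant $\kappa>0$, such that $\E(1-y\chi(x))\le2R^*+D/4$. With probability tending to one,
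\[
f^*\ge(R_k-D/8)\,C\ell\qquad\text{and}\qquad\sum_i(1-y_i\chi(x_i))\le(2R^*+3D/8)\,\ell.
\]
By Lemma~\ref{lem:lower} the final point then has $\|\alpha\|_1\ge(R_k-3D/8)C\ell$, and therefore
\[
\sum_i\alpha_i\chi(x_i)\ge\|\alpha\|_1-C\sum_i(1-y_i\chi(x_i))\ge DC\ell/4.
\]
Let $d_t=|\mu|\sqrt{Q_B}$ be the distance that $w$ moves in iteration $t$. This iteration changes the sum on the left by at most $\kappa d_t$. It gains at least $(1/\omega-1/2)d_t^2\ge(2-\omega)d_t^2/4$, and the total gain is at most $C\ell$. By the Cauchy--Schwarz inequality,
\[
(DC\ell/4)^2\le\kappa^2\,T\sum_td_t^2\le4\kappa^2\,TC\ell/(2-\omega).
\]
This is the claim with $c_0=D^2/(64\kappa^2)$.
\end{proof}

A kernel is \emph{characteristic} if distinct probability measures on $X$ give distinct means of $\phi$~\cite{characteristic}. This statistical property turns out to decide whether the step size matters.

\begin{corollary}
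If $k$ is characteristic, then for every $P$, $C$ and $\varepsilon$ SMO steps attain the limit $R_k/2$ of Theorem~\ref{thm:planning}. If it is not, there is a $P$ for which planning achieves $T/\ell\to1/2$, while for small $\varepsilon$ SMO steps need $\Omega(C\ell)$ iterations.
\end{corollary}
\begin{proof}
If $k$ is characteristic, the two measures of every feasible $p$ in Lemma~\ref{lem:dual} coincide. Then $p(x,1)P(1|x)=p(x,-1)P(-1|x)$ almost everywhere, which gives $\E p\le2R^*$. Hence $R_k=2R^*$. Otherwise take two distinct measures with the same mean of $\phi$. Use the normalized positive and negative parts of their difference as class distributions, with equal priors. They are mutually singular, so $R^*=0$, and $p\equiv1$ is feasible, so $R_k=1$.
\end{proof}

PA-SMO itself can be subject to the lower bound. Let $X$ consist of $20$ equally likely points with deterministic labels $z\in\{\pm1\}^{20}$, ten of each sign, and let the kernel matrix be $I-zz^T/20$. Then $R^*=0$, and $p\equiv1$ shows that $R_k=1$. Pairs of distinct inputs have $Q_B\ge9/5$, and two different such pairs have $|\langle\xi_B,\xi_{B'}\rangle|\le6/5$. A working set with two equal inputs has $l_B=0$, as does one with the same inputs as the preceding unclipped SMO step, so neither is selected. Thus~\eqref{eq:pa} is $\frac95$-relaxed. For small $\varepsilon$, PA-SMO needs $\Omega(C\ell)$ iterations here, against $\ell/2+o(\ell)$ with a growing horizon.

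\section{Iteration Count of Greedy SMO}

Theorem~\ref{thm:dichotomy}(a) still looks ahead when it selects working sets. In this section there is no planning at all. We call an algorithm \emph{greedy} if it takes SMO steps whose gain is at least that of the SMO step on some maximal violating pair, and stops as soon as $\psi\le\varepsilon$. Examples are the maximal violating pair rule and the second order rule that picks $i$ by its gradient and $j$ by the exact gain. Two of the three cases of the theorem below use the following assumption.
\begin{itemize}
\item[(S)] $X=[0,1]^d$, the space $H$ is the Sobolev space $H^s(X)$ for some $s>d/2$, with an equivalent norm, and $P_X$ has a Lebesgue density.
\end{itemize}
The condition on $H$ holds for Mat\'ern kernels, including $\exp(-\gamma\|x-x'\|)$. It implies universality.

A greedy algorithm gains almost $2C$ per iteration until $w$ separates the positive from the negative examples among those with $\alpha_i=0$. The danger is that this happens too early. The unused examples have been selected by the algorithm, and they may be separable by a rapidly oscillating function long before the minority class is exhausted. We exclude this by comparing two nearby moments of the run. At the later one the unused examples are separated. At the earlier one $w$ is still so small that the used examples of the two classes balance each other on a much finer scale.

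Let $\clip(t)=\max\{-1,\min\{1,t\}\}$. Given a finite Borel partition of $X$ into \emph{cells}, let $\Cls(\Lambda)$ be the class of functions $\clip(u+b)$, where $u\in H$, $\|u\|\le\Lambda$, and $b$ is constant on each cell.

\begin{lemma}\label{lem:ulln}
Fix the partition and let $\Lambda=\Order(\sqrt\ell)$. The differences between the sample means of $1-y\chi(x)$ and $|\chi(x)-\chi'(x)|$ and their expectations tend to zero in probability, uniformly over $\chi,\chi'\in\Cls(\Lambda)$.
\end{lemma}
\begin{proof}
First take a single cell. Suppose that $q$ points $x_i$ are $\gamma$-shattered. That is, there are levels $a_i$ such that for each sign vector $\sigma$ some $\chi$ in the class has $\sigma_i(\chi(x_i)-a_i)\ge\gamma$ for all $i$. The unclipped function then satisfies the same inequalities. Partition $X$ into $m_\tau$ sets of diameter at most $\tau$, and form $q'\ge(q-m_\tau)/2$ disjoint pairs of points within these sets. Give opposite signs to the points of each pair. Averaging over the orientations of the pairs shows that we can achieve $\|\sum\sigma_i\phi(x_i)\|\le\tau\sqrt{q'}$, the sum being over the paired points. Subtract the inequalities for $\sigma$ and $-\sigma$ and sum over these points. The offsets cancel, which leaves $4\gamma q'\le2\Lambda\tau\sqrt{q'}$. Thus $q\le m_\tau+\Lambda^2\tau^2/(2\gamma^2)$. As $\tau$ is arbitrary, the largest such $q$, denoted by $q(\gamma)$, is $o(\ell)$ for each $\gamma$.

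For a class bounded by one and any probability measure, the $L^2$ covering number at scale $t<1$ is at most $(2/t)^{c_1q(c_2t)}$, with absolute constants $c_1,c_2$~\cite[Theorem~1]{mv}. At each fixed scale it is therefore $e^{o(\ell)}$. This property passes to a fixed number of cells and to the two derived classes. Finally, for a class with values in $[0,2]$ whose empirical $L^1$ covering numbers at scale $t/8$ are at most $\mathcal N$, a uniform deviation above $t$ has probability at most $8\mathcal Ne^{-\ell t^2/512}$~\cite[Theorem~29.1]{dgl}.
\end{proof}

\begin{lemma}\label{lem:sobolev}
Assume (S) and fix $\eta>0$. There is a constant $A\ge1$ with the following property. For every partition of $X$ into congruent subcubes and all sufficiently large $\Lambda$, each $\chi\in\Cls(\Lambda)$ admits an $h\in H$ with $|h|\le1$, $\|h\|\le A\Lambda$ and $\E|\chi(x)-h(x)|\le\eta$.
\end{lemma}
\begin{proof}
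Since $P_X$ has a density and both functions are bounded by one, it suffices to make their Lebesgue $L^1$ distance at most some $\eta'\in(0,1)$ that depends on $\eta$ and $P$. The constants $c_1,c_2,c_3\ge1$ below depend only on $d$ and $k$.

Let $\chi=\clip(u+b)$, and refine the partition into cubes of side $\rho$. By the Bramble--Hilbert lemma, which also holds for fractional $s$~\cite{dupont}, there is a function $\pi$ that is a polynomial of degree less than $s$ on each cube and has $\|u-\pi\|_{L^2}\le c_1\rho^s\Lambda$. For large $\Lambda$ we can choose $\rho$ between one half and one times $(\eta'/(2c_1\Lambda))^{1/s}$. Then $\bar\chi=\clip(\pi+b)$ is within $\eta'/2$ of $\chi$ in $L^1$. Extend $\bar\chi$ by zero to $\R^d$.

A line parallel to an axis meets at most $1/\rho$ cubes, and in each of them $\bar\chi$ has at most $\lceil s\rceil$ monotone pieces. Its variation along the line, including jumps, is therefore at most $c_2/\rho$. Hence $\|\bar\chi(\cdot+z)-\bar\chi\|_{L^1}\le c_2\|z\|_1/\rho$. Let $h$ be the convolution of $\bar\chi$ with a fixed smooth probability density, rescaled to have support in $\|z\|_1\le\sigma:=\eta'\rho/(2c_2)$. Then $|h|\le1$ and $\|h-\bar\chi\|_{L^1}\le\eta'/2$. By Plancherel's theorem $\|h\|\le c_3\sigma^{-s}\|\bar\chi\|_{L^2}\le c_3\sigma^{-s}$. This is at most $A\Lambda$, with $A$ independent of the partition.
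\end{proof}

Call $B=(i,j)$ \emph{fresh} if $y_i=1$, $y_j=-1$, $\alpha_i=\alpha_j=0$, and $x_i$, $x_j$ lie in the same cell. In what follows $C$ may depend on $\ell$, and $\alpha^{(t)}$ is the point after $t$ iterations.

\begin{definition}\label{def:ladder}
Let $\eta\in(0,\frac14]$ and $N=\lceil1/\eta\rceil$. An \emph{$\eta$-ladder} for an algorithm consists of a fixed partition and radii $\Lambda_0\le\dots\le\Lambda_N$, depending on $\ell$, such that with $\theta_r=16C\ell/\Lambda_r^2$ the following hold for large $\ell$.
\begin{enumerate}
\item[(i)] $\theta_0=\eta$ and $\Lambda_N=\Order(\sqrt\ell)$.
\item[(ii)] For $r<N$, each $\chi\in\Cls(\Lambda_r)$ admits an $h\in H$ with $|h|\le1$, $\|h\|\le\eta\Lambda_{r+1}$ and $\E|\chi(x)-h(x)|\le\eta$.
\item[(iii)] Each iteration gains at least $C(l_B-\theta_N)$ for every pair $B$ that is fresh at its start.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:ladder}
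Suppose that an algorithm taking SMO steps has an $\eta$-ladder. With probability tending to one it reaches an iteration $\bar t\le\ell$ such that
\[
f(\alpha^{(t)})\ge2C(1-\eta)\,t\quad\text{for all }t\le\bar t,\qquad f(\alpha^{(\bar t)})\ge(2R^*-19\eta)\,C\ell.
\]
\end{lemma}
\begin{proof}
Let $t_r$ be the first $t$ at which no fresh pair has $l_B>2-\theta_r$. Before that time $\psi>1\ge\varepsilon$, so the algorithm does not stop, and by (iii) each iteration gains at least $2C(1-\theta_r)$. Since $f\le C\ell$, we obtain $0\le t_N\le\dots\le t_0\le\ell$. At time $t_r$ we have $\|\alpha\|_1-\frac12\|w\|^2\ge2C(1-\theta_r)t_r$ and $\|\alpha\|_1\le2Ct_r$. Therefore
\begin{equation}\label{eq:energy}
2Ct_r-\|\alpha\|_1\le2\theta_rC\ell,\qquad\tfrac12\|w\|^2\le2\theta_rC\ell,\qquad\|w\|\le8C\ell/\Lambda_r,
\end{equation}
where the third inequality restates the second.

By the pigeonhole principle some $r<N$ has $t_r-t_{r+1}\le\eta\ell$. Put $\bar t=t_r$. The first claim then holds. Let $\alpha,w$ be the state at time $t_r$ and $\alpha',w'$ the state at time $t_{r+1}$, so that $\|\alpha-\alpha'\|_1\le2\eta C\ell$.

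The function $u=2w/\theta_r$ has norm at most $\Lambda_r$ by~\eqref{eq:energy}. At time $t_r$ every fresh pair has $2-w(x_i)+w(x_j)\le2-\theta_r$, that is, $u(x_i)-u(x_j)\ge2$. We can therefore choose an offset in each cell such that $\chi=\clip(u+b)\in\Cls(\Lambda_r)$ satisfies $y_i\chi(x_i)=1$ whenever $\alpha_i=0$. At most $2t_r$ variables are non-zero, so~\eqref{eq:energy} gives
\begin{align}
C\sum_i(1-y_i\chi(x_i))&=\sum_{\alpha_i\ne0}(C-|\alpha_i|)(1-y_i\chi(x_i))+\|\alpha\|_1-\sum_i\alpha_i\chi(x_i)\notag\\
&\le4\eta C\ell+\|\alpha\|_1-\sum_i\alpha_i\chi(x_i).\label{eq:mass}
\end{align}
Take $h$ from (ii). Both $\chi$ and $h$ belong to $\Cls(\Lambda_N)$. By Lemma~\ref{lem:ulln}, on an event whose probability tends to one,
\[
\sum_i(1-y_i\chi(x_i))\ge(2R^*-\eta)\ell\qquad\text{and}\qquad\sum_i|\chi(x_i)-h(x_i)|\le2\eta\ell.
\]
We bound the last sum in~\eqref{eq:mass} by passing to the earlier time. Using~\eqref{eq:energy} at $t_{r+1}$,
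\[
\Big|\sum_i\alpha_i\chi(x_i)\Big|\le\|\alpha-\alpha'\|_1+C\sum_i|\chi(x_i)-h(x_i)|+|\langle h,w'\rangle|\le(2+2+8)\,\eta C\ell.
\]
Hence $\|\alpha\|_1\ge(2R^*-17\eta)C\ell$. Subtracting $\frac12\|w\|^2\le2\eta C\ell$ proves the second claim.
\end{proof}

\begin{theorem}\label{thm:greedy}
\begin{enumerate}
\item[(a)] Assume (S), fix $\varepsilon$, and let $C\to0$ and $C\ell\to\infty$. Then every greedy algorithm satisfies $T/\ell\to R^*$ in probability.
\item[(b)] For every universal kernel there is a sequence $\Gamma_\ell\to\infty$ such that the same holds for every $P$ and fixed $\varepsilon$, provided that $C\ell\to\infty$ and $C\ell\le\Gamma_\ell$.
\item[(c)] Assume (S) and fix $C$. If every iteration takes an SMO step of maximal gain among all pairs, without a stopping rule, then
\[
\sup_{t\ge0}\ \frac1\ell\,\Big|f(\alpha^{(t)})-2C\min\{t,\,R^*\ell\}\Big|\to0\quad\text{in probability.}
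\]
\end{enumerate}
In (a) and (b), with probability tending to one, all two-variable algorithms need at least $((1-2\varepsilon)R^*-\eta)\ell$ iterations, for every $\eta>0$.
\end{theorem}
\begin{proof}
We start with an observation on greedy algorithms for $C<\varepsilon/4$. If no variable is free and $\psi>\varepsilon$, a step of size $C$ on a maximal violating pair is feasible and gains at least
\begin{equation}\label{eq:full}
C\psi-2C^2>C\varepsilon/2>2C^2.
\end{equation}
An unclipped SMO step gains $\mu^2Q_B/2\le2C^2$. The selected step is therefore clipped and has size $C$. By induction no variable is ever free, and~\eqref{eq:full} bounds every gain from below. In particular (iii) holds as soon as $2C\le\theta_N$.

Next we construct an $\eta$-ladder for each $\eta\in\{\frac14,\frac15,\dots\}$. We always put $\Lambda_0=4\sqrt{C\ell/\eta}$, which tends to infinity.

Under (S), take $A$ from Lemma~\ref{lem:sobolev} and set $\Lambda_r=(A/\eta)^r\Lambda_0$. Then (i) and (ii) hold for any fixed partition into congruent subcubes, and $\theta_N=\eta(\eta/A)^{2N}$ depends neither on $\ell$ nor on the partition. In case (a) we use a single cell, and (iii) follows from $C\to0$. In case (c) we use cells so small that $CQ_B/2\le\theta_N$ within each of them. A step of size $C$ on a fresh pair then gains at least $C(l_B-\theta_N)$, which gives (iii).

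In case (b) we use a single cell. The class $\Cls(\Lambda)$ is bounded and equicontinuous, so it has a finite $\eta/3$-net in the uniform norm. Multiply each member of the net by $1-\eta/3$ and approximate it within $\eta/3$ by an element of $H$. This shows that each $\chi\in\Cls(\Lambda)$ is uniformly within $\eta$ of some $h$ with $|h|\le1$ and $\|h\|\le\Phi_\eta(\Lambda)$, for a finite non-decreasing function $\Phi_\eta(\Lambda)\ge\Lambda$. Set $\Lambda_{r+1}=\Phi_\eta(\Lambda_r)/\eta$, which gives (ii). Now $\Lambda_N$ is a finite non-decreasing function of $C\ell$ that depends only on $k$ and $\eta$. By a diagonal argument there is a sequence $\Gamma_\ell\to\infty$ with $\Gamma_\ell=o(\ell)$ such that, for each of our values of $\eta$, the bound $C\ell\le\Gamma_\ell$ implies $\Lambda_N^2\le8\ell$ for large $\ell$. This gives (i), and also $2C\le\theta_N$ and $C\to0$, hence (iii).

In all three cases $R_k=2R^*$. By~\eqref{eq:fstar} and Lemma~\ref{lem:ladder}, with probability tending to one,
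\[
(2R^*-19\eta)\,C\ell\le f(\alpha^{(\bar t)})\le f^*\le(2R^*+\eta)\,C\ell.
\]
In (a) and (b) we have $2C(1-\eta)\bar t\le f(\alpha^{(\bar t)})\le2C\bar t$, and each iteration after $\bar t$ gains at least $C\varepsilon/2$. Therefore
\[
R^*-10\eta\le\frac T\ell\le\frac{R^*+\eta}{1-\eta}+\frac{40\eta}\varepsilon.
\]
In (c), the values $f(\alpha^{(t)})$ are non-decreasing and at most $\min\{2Ct,f^*\}$. By Lemma~\ref{lem:ladder} they stay within $19\eta C\ell$ of $2C\min\{t,R^*\ell\}$. Since $\eta$ is arbitrarily small, (a)--(c) follow. The last claim follows from the lower bound on $f^*$ and Lemma~\ref{lem:lower}.
\end{proof}

In terms of the regularization parameter $\lambda=1/(C\ell)$, the conditions in (a) read $\lambda\to0$ and $\lambda\ell\to\infty$, the regime commonly used in consistency proofs. Part (b) includes the Gaussian kernel. The rule in (c) examines all pairs and is expensive, but it shows that at fixed $C$ pure greed already follows the best possible objective curve, up to $o(\ell)$.

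\section{Conclusion}

On large i.i.d.\ samples the cost of two-variable SVM training is governed by the hinge risk of the model. With planning, $R_k\ell/2$ iterations suffice to leading order for any fixed $C$, and no method does better by more than the factor $1-2\varepsilon$. If the model attains twice the Bayes risk, the greedy step size loses nothing in this limit, and under the conditions of Theorem~\ref{thm:greedy} neither does greedy selection. If the model falls short of it and the tolerance is small, greedy steps lose a factor of order $C$, which planning removes.

Our results say nothing about how large $\ell$ must be, and we make no claim about the speed of Algorithm~\ref{algo:plan} in practice. The chess-board experiments of~\cite{pasmo}, with $C=10^6$, are far from the limit. Theorem~\ref{thm:greedy} does not cover selection by the untruncated gain, as used in LIBSVM, or the Gaussian kernel at fixed $C$. Whether the Bayes risk also gives the iteration count of greedy SMO in those cases is left open.

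\end{document}
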